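# Exponential divergence of analytic zero-loss fields and the sample size ceiling for discovery of dynamics using linear multistep methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Wu and Tang proved an a priori error estimate for regularized neural networks trained with a linear multistep loss of step size $h$. It requires an *upper* bound $N\le e^{O(1/h)}$ on the number of noise-free samples. We show that this ceiling is needed for every irreducible method whose second characteristic polynomial $\sigma$ has a nonzero root. For a quadratic target, suitable arbitrarily small $h$, and a penalty on at least $C/h$ derivatives, $N\ge e^{C/h}$ samples give an error of at least $e^{c/h}$. Conversely, the ceiling can be removed if $\sigma$ is a monomial, or if $\sigma$ has no root on the unit circle and at most $c/h$ derivatives are penalized. The main ingredient concerns scalar analytic systems with a hyperbolic sink. At nonresonant steps, exactly one analytic field has zero loss. If $\sigma$ has a nonzero root in the open unit disc, this field diverges exponentially at points far enough outside the disc of convergence of the linearizing series. Our lower bound on the rate is attained by the logistic equation. For that equation, gradient flow of the population loss over the outer layer of an infinitely wide tanh network converges to the divergent field.

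**Key words.** Learning dynamics, linear multistep methods, deep learning, lower bounds, regularization, Mellin transform

## 1 Introduction

Recovering a differential equation from sampled trajectories is a basic problem of data-driven modeling. A popular approach, due to Raissi, Perdikaris and Karniadakis [12], inserts a neural network into a linear multistep method (LMM) and minimizes the defect. The resulting models are called LMNets. In this work we ask whether their error estimates survive when the loss is driven to zero.

We first recall the model. Let $\phi_t$ be the flow of the unknown system $\dot y=f(y)$ in $\mathbb R^D$. The residual and the training loss of a candidate field $g$ are

$$
\ell_g(x)=\frac1h\sum_{m=0}^M\alpha_m\phi_{mh}(x)-\sum_{m=0}^M\beta_m\,g(\phi_{mh}(x)),\qquad 
\mathcal L_{h,N}(g)=\frac1N\sum_{n=1}^N\|\ell_g(x_n)\|_2^2 .
$$

Keller and Du [8] and Du, Gu, Yang and Zhou [3] proved grid error estimates under auxiliary initial conditions and a root condition on $\sigma(w)=\sum\beta_mw^m$. Methods whose roots all lie in the open unit disc are stable in their sense. Liu and Gu [10] studied the localization of the kernel when the auxiliary conditions are dropped. Lu and Tsai [11] described artifacts of the integrator for linear systems.

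The closest work is that of Zhu, Wu and Tang [13]. Using inverse modified differential equations (IMDE), they bounded the error away from the samples for every consistent and weakly stable LMM, assuming bounds of analytic type on the derivatives of the learned field. They support this assumption in two ways. First, extending a conjecture of [3], they expect gradient descent on an analytic target to select an analytic solution free of high frequencies. Second, they enforce the bounds by penalizing $I$ derivatives, and obtain the error $O(h^p+N^{-1/(2D)})$ for a method of order $p$.

However, the second result holds only under the condition

$$
N^{1/(2D)+1/4}\le c\,e^{\gamma_0/h}. \tag{1}
$$

Since the data are exact, one would expect (1) to be an artifact of the proof. We show that it is not. Our results, for irreducible methods, are as follows.

- For a scalar analytic system with a hyperbolic sink and a nonresonant step, exactly one analytic field $g_h$ has zero residual. If $\sigma$ has a nonzero root in the open unit disc, Theorem 1 gives an exponential lower bound for its error in terms of the radius of convergence of the linearizing series. Theorem 2 shows that the bound is attained. For the logistic equation and the two-step Adams–Bashforth method, $g_h$ converges to $f$ on $[0,\frac12)$, while its $L^1$ error on $[0,x]$ grows roughly like $(x/(1-x))^{(\log3)/h}$ for $\frac12<x<1$.
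- Theorems 3 and 4 determine when (1) is needed. Whenever we show it is needed, it is optimal up to the constant in the exponent.
- Theorem 5 shows, in the logistic example, that two models of implicit regularization select $g_h$. One of them needs only $O(1/h)$ samples.

The second item is summarized in the following table.

| Nonzero roots of $\sigma$ | Examples | $1\le I\le c/h$ | $I\ge C/h$ |
|---|---|---|---|
| none | Euler, BDF | ceiling removable | ceiling removable |
| some, none of modulus 1 | two-step Adams methods | ceiling removable | ceiling needed |
| some of modulus 1 | trapezoidal rule | ceiling needed | ceiling needed |

The reason is that smoothness fixes the Taylor coefficients of a zero-loss field at the sink. This acts as an auxiliary condition at $t=+\infty$. The multistep recurrence is then solved backward in time, and in that direction the stable roots are unstable. In Example 2 of [13], bad analytic solutions coexist with a good one. Here the bad solution is the only analytic one.

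Several of our tools are classical. Uniqueness of smooth solutions of linear functional equations at an attracting fixed point is treated in [7], and the role of the direction of a recurrence in [4]. Continuing a power series by a contour integral is Lindelöf's method [9]. Our use of the Phragmén–Lindelöf principle follows the proofs of Carlson-type theorems [1], and the example for roots of modulus one is a standard small divisor construction.

Section 2 fixes notation and recalls the estimate of [13]. Section 3 studies the zero-loss field. Section 4 states and proves the results on trained models, and Section 5 is a summary.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the $\ell_1$-norm, $\|g\|_X=\sup_X\|g\|$, and $\|g^{(i)}(x)\|=\max_{|\mu|=i}\|\partial^\mu g(x)\|$. The closed real and complex $r$-neighborhoods of $X$ are $\mathcal B(X,r)$ and $\mathcal{CB}(X,r)$. A field is *$(Q,r)$-analytic* on $X$ if it is holomorphic and bounded by $Q$ on $\mathcal{CB}(X,r)$.

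Errors are measured on a bounded domain $\mathcal K$, and samples are drawn from $\Omega=\mathcal B(\mathcal K,R)$. We fix $0<r_1\le r/(2D)$, which is within the range allowed in [13], and set

$$
\mathcal L(g)=\int_\Omega\|\ell_g\|_2^2\,dx,\qquad 
\mathcal R_I(g)=\sum_{i=0}^I\frac{r_1^i}{i!}\|g^{(i)}\|_\Omega,\qquad 
|g|_{I,X}=\max_{i\le I}\frac{\|g^{(i)}\|_X}{i!}.
$$

For holomorphic $g$ and every $I$, Cauchy's estimate on polydiscs gives

$$
\mathcal R_I(g)\le3\|g\|_{\mathcal{CB}(\Omega,3r/4)}. \tag{2}
$$

The positive constants $c,C$ may change from line to line. They may depend on the method, the target, the domains, $r_1$ and the sampling density. They never depend on $h$, $N$, $I$ or the training time. The step $h$ is always assumed sufficiently small.

### 2.2 Linear multistep methods

Let $\rho(w)=\sum\alpha_mw^m$ and $\sigma(w)=\sum\beta_mw^m$, with real coefficients. As in [13], we assume $\sigma(1)=1$ and order $p\ge1$, so that

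$$
\rho(e^y)/\sigma(e^y)=y+O(y^{p+1})\qquad(y\to0). \tag{3}
$$

We also assume that the method is *irreducible*, meaning that $\rho$ and $\sigma$ have no common nonzero root. With $Ug=g\circ\phi_h$ and $F_h=h^{-1}\rho(U)\,\mathrm{id}$, the residual is $\ell_g=F_h-\sigma(U)g$.

**Definition 1.** A step $h$ is *nonresonant* if $\operatorname{dist}(h^{-1}\log\zeta,\mathbb Z)\ge h$ for every positive root $\zeta$ of $\sigma$.

If $\sigma$ has no positive root, every step is nonresonant. In general, the resonant values of $1/h$ in $[t,t+1]$ have measure $O(1/t)$.

Put $q=e^{-h}$, and let $\nu\ge0$ be the multiplicity of $0$ as a root of $\sigma$. For nonresonant $h$, each nonzero root satisfies $|q^k-\zeta|\ge ch^2$ for all $k\ge0$. Hence

$$
|\sigma(q^k)|\ge c\,h^{2M}q^{\nu k}\qquad(k\ge0). \tag{4}
$$

### 2.3 Regularized LMNets

The estimator of [13] is a global minimizer, over tanh networks $f_\theta$ with two hidden layers, of

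$$
\mathcal L_{h,N}(f_\theta)+\lambda\Big(\sum_{i=0}^I\frac{r_1^i}{i!}\max_j\|f_\theta^{(i)}(\xi_j)\|+\frac{|\theta|_\infty}{A_{\widehat N}}\Big),\qquad\lambda=N^{-1/D-1/2}. \tag{5}
$$

Here the points $\xi_j$ form a mesh of size $\varepsilon$ in $\Omega$, and $|\theta|_\infty$ is the largest weight, which we take in absolute value. Both widths and the normalization $A_{\widehat N}$ tend to infinity with a size parameter $\widehat N$.

A statement about a *regularized LMNet* is a statement about every global minimizer of (5), once $\widehat N$ is large enough and then $\varepsilon$ is small enough. These thresholds may depend on $f,h,I,N$, but not on the samples. This is the order of choices in [13].

In this language, Theorem 6 of [13] gives the following. Let $f$ be $(Q,r)$-analytic on a cuboid containing $\Omega$, and let the samples be independent, with a distribution satisfying Assumption 1 of that paper. If $I\ge\gamma_1h^{-2/5}$ and (1) holds, then with probability at least $1-\sqrt N(1-N^{-1/2})^N$ a regularized LMNet $g$ satisfies

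$$
\int_{\mathcal K}\|g-f\|\,dx\le C\big(h^p+N^{-1/(2D)}\big). \tag{6}
$$

## 3 Analytic zero-loss fields of LMMs

In this section $D=1$ and $\Omega$ is a compact interval with $0$ in its interior. The target $f$ is analytic near $\Omega$, satisfies $f(0)=0$ and $f'(0)=-1$, and has no other zero in $\Omega$. Any hyperbolic sink takes this form after a translation and a rescaling of time.

The analytic coordinate

$$
z(x)=x\exp\Big(-\int_0^x\Big(\frac1{f(y)}+\frac1y\Big)dy\Big)
$$

satisfies $\dot z=-z$. Let $\psi(z)=\sum_{k\ge1}\psi_kz^k$ be its inverse, and let $z_*\in(0,\infty]$ be the radius of convergence of this series. Then $\phi_t(\psi(z))=\psi(e^{-t}z)$ and $f(\psi(z))=-z\psi'(z)$. For $G=g\circ\psi$, the equation $\ell_g=0$ becomes

$$
\sum_m\beta_mG(q^mz)=\frac1h\sum_m\alpha_m\psi(q^mz). \tag{7}
$$

Let $\mathcal Z$ be the set of roots of $\sigma$ with $0<|\zeta|<1$. Write each as $\zeta=e^{-(a_\zeta+i\omega_\zeta)}$ with $a_\zeta>0$ and $|\omega_\zeta|\le\pi$. When $\mathcal Z\ne\emptyset$ and $z_*<\infty$, define for $x>0$

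$$
\Gamma(x)=\max_{\zeta\in\mathcal Z}\Big(a_\zeta\log\frac{z(x)}{z_*}-\pi|\omega_\zeta|\Big).
$$

**Theorem 1.** *Let $f$ be as above, and let $h$ range over small nonresonant steps.*

1. *Exactly one analytic field $g_h$ on $\Omega$ satisfies $\mathcal L(g_h)=0$.*
2. *On each compact subset of $\{x\in\Omega:|z(x)|<z_*\}$, we have $|g_h-f|\le Ch^p$.*
3. *If $\mathcal Z\neq\emptyset$, $z_*<\infty$, $0<x\in\Omega$ and $\Gamma(x)>0$, then*

$$
\limsup_{h\to0}\ h\log\int_0^x|g_h-f|\,dy\ \ge\ \Gamma(x).
$$

*Proof.* **Part 1.** By (4), the only power series that solves (7) is

$$
G_h(z)=\sum_{k\ge1}\Phi(k)\psi_kz^k,\qquad\Phi(s)=\frac{\rho(q^s)}{h\,\sigma(q^s)}. \tag{8}
$$

This proves uniqueness. The series converges on a fixed small disc, where it is bounded by $Ch^{-2M-1}$.

Let $E\subset\mathbb C$ be compact and star-shaped about $0$, with $\psi$ holomorphic near $E$. A small $d$-neighborhood $E_d$ is again star-shaped. Rewrite (7) as

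$$
\beta_\nu G_h(z)=\frac1h\sum_m\alpha_m\psi(q^{m-\nu}z)-\sum_{m>\nu}\beta_mG_h(q^{m-\nu}z).
$$

This identity continues $G_h$ from $E_d\cap\{|z|<b\}$ to $E_d\cap\{|z|<b/q\}$, and turns a bound $B$ into $CB+C/h$. After $O(1/h)$ steps we find that

$$
G_h\text{ is holomorphic near }E,\quad\text{solves (7) there,}\quad\text{and}\quad\|G_h\|_E\le e^{C/h}. \tag{9}
$$

Taking $E=z(\Omega)$ and $g_h=G_h\circ z$ proves existence.

**Part 2.** We have $(g_h-f)(\psi(z))=\sum_k(\Phi(k)+k)\psi_kz^k$, and $|\psi_kz^k|\le Ce^{-ck}$ on the compact set. For $kh\le c$, (3) gives $|\Phi(k)+k|\le Ch^pk^{p+1}$. By (4), the remaining terms sum to $O(e^{-c/h})$.

**Part 3.** Put $z_0=z(x)$. Choose a root $\zeta=e^{-(a+i\omega)}$ that attains the maximum in $\Gamma(x)$.

Let $F$ be analytic on $[0,z_0]$, with Taylor coefficients $F_k$ at $0$. The transform $\mathsf MF(s)=\int_0^1F(z_0y)y^{-s-1}dy$ is defined for $\operatorname{Re}s<0$. For small $\delta>0$, it is continued meromorphically by

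$$
\mathsf MF(s)=\sum_{k\ge0}\frac{F_kz_0^k\,\delta^{k-s}}{k-s}+\int_\delta^1F(z_0y)\,y^{-s-1}dy. \tag{10}
$$

A change of variables and analytic continuation give

$$
\mathsf M[F(q^m\cdot)](s)=q^{ms}\,\mathsf MF(s)-q^{ms}\int_{q^m}^1F(z_0y)\,y^{-s-1}dy .
$$

Apply $\mathsf M$ to (7) at $s=(a+i\omega)/h$. This point is not an integer, because $h$ is nonresonant. Since $q^s=\zeta$, the coefficient of $\mathsf MG_h(s)$ is $\sigma(\zeta)=0$. The coefficient of $\mathsf M\psi(s)$ is $\rho(\zeta)/h$, and $\rho(\zeta)\neq0$. Also $|q^{ms}y^{-s}|\le1$ for $y\ge q^m$. Therefore

$$
\Big|\mathsf M\psi\Big(\frac{a+i\omega}h\Big)\Big|\le C\Big(1+\int_0^x|g_h-f|\,dy\Big). \tag{11}
$$

Let $\Lambda$ be the maximum of $0$ and the upper limit in the statement. It is finite by (9). By (10), the function $H(s)=\sin(\pi s)\,\mathsf M\psi(s)$ is entire of exponential type, and $|H(k)|=\pi|\psi_k|z_0^k$ for integers $k\ge1$. Put $\widetilde H(t)=H((a+i\omega)t)$. Inequality (11) gives

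$$
|\widetilde H(t)|\le\exp\big((\Lambda+\pi|\omega|+o(1))\,t\big) \tag{12}
$$

as $t\to\infty$ with $1/t$ nonresonant.

We next remove the restriction on $t$. Apply Cauchy's estimate on the circle of radius $t$ about $t$. It shows that the Taylor polynomial of $\widetilde H$ at $t$ of degree $n=\lceil Ct/\log t\rceil$ approximates $\widetilde H$ within $1$ on $[t,t+1]$. Nonresonant points fill at least half of this interval. By Remez's inequality [2], a polynomial of degree $n$ is bounded on an interval by $8^n$ times its supremum on any subset of half the measure. Since $8^n=e^{o(t)}$, (12) holds for all $t\to\infty$.

Let $\kappa>(\Lambda+\pi|\omega|)/a$. Then $H(s)e^{-\kappa s}$ is bounded on the ray through $a+i\omega$, and by symmetry on the conjugate ray. The sector between these rays has opening less than $\pi$. By the Phragmén–Lindelöf principle [1], the function is bounded on the positive real axis. (If $\omega=0$, this is immediate.)

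Thus $|\psi_k|z_0^k\le Ce^{\kappa k}$, which means $\log(z_0/z_*)\le\kappa$. Letting $\kappa$ decrease gives $\Lambda\ge\Gamma(x)>0$. ∎

The hypothesis $\Gamma(x)>0$ is met by a large class of systems.

**Corollary 1.** *Let $\mathcal Z\ne\emptyset$. Let $f$ be a real polynomial or entire function with $f(0)=0$, $f'(0)=-1$ and a smallest positive zero $x^\dagger$. Then part 3 of Theorem 1 applies to every $x<x^\dagger$ close enough to $x^\dagger$.*

*Proof.* If $\psi$ were entire, $\psi(e^{-t})$ would be a nonconstant entire solution of $\dot y=f(y)$. By uniqueness it would omit $0$ and $x^\dagger$, contradicting Picard's theorem. So $z_*<\infty$. Finally, $z(x)\to\infty$ as $x\uparrow x^\dagger$. ∎

We now show that the rate $\Gamma$ cannot be improved. Consider the logistic equation

$$
f(x)=-x(1-x),\qquad z=\frac x{1-x},\qquad\psi(z)=\frac z{1+z},\qquad z_*=1. \tag{13}
$$

The map $\psi$ takes the star-shaped domain $\mathbb C\setminus(-\infty,-1]$ conformally onto $\mathbb C\setminus[1,\infty)$. By (9), for each compact $X\subset\mathbb C\setminus[1,\infty)$ and small nonresonant $h$,

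$$
g_h\text{ is holomorphic near }X\quad\text{and}\quad\|g_h\|_X\le e^{C/h}. \tag{14}
$$

**Theorem 2.** *Let $\mathcal Z\ne\emptyset$, let $f$ be given by (13), and let $x_*\in[\frac12,1)$ be the zero of $\Gamma$. Fix $x\in(0,1)$, and let $h$ be small and nonresonant. If $x<x_*$, then $\|g_h-f\|_{[0,x]}\le Ch^p$. If $x>x_*$, then*

$$
c\,e^{\Gamma(x)/h}\le\int_0^x|g_h-f|\,dy\le Ch^{-2M-1}e^{\Gamma(x)/h}.
$$

*Proof.* Put $z_0=z(x)$. Euler's beta integral gives, first for $0<\operatorname{Re}s<1$ and then by continuation for $\operatorname{Re}s>0$,

$$
\mathsf M\psi(s)=\frac{\pi z_0^s}{\sin\pi s}-\int_1^\infty\psi(z_0y)\,y^{-s-1}dy .
$$

The last integral is at most $1/\operatorname{Re}s$ in modulus, and $|\sin\pi s|\le e^{\pi|\operatorname{Im}s|}$. The lower bound now follows from (11).

For the upper bounds, Theorem 1 covers $[0,\frac14]$. So we may let $z$ range over a compact subset of $(0,\infty)$. The poles of $\Phi$ in $\operatorname{Re}s\ge\frac12$ are

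$$
s_{\zeta,j}=\frac{a_\zeta+i\omega_\zeta+2\pi ij}h,\qquad\zeta\in\mathcal Z,\ j\in\mathbb Z,
$$

and each is at distance at least $h$ from the integers. We claim that for $z>0$,

$$
G_h(z)=\frac1{2\pi i}\int_{\frac12-i\infty}^{\frac12+i\infty}\frac{\pi\Phi(s)z^s}{\sin\pi s}\,ds+\sum_{\zeta,j}\operatorname*{Res}_{s=s_{\zeta,j}}\frac{\pi\Phi(s)z^s}{\sin\pi s}. \tag{15}
$$

For $z<\frac12$, close the contour to the right along half-integer vertical lines and horizontal lines at a fixed distance from the poles. There $|\Phi(s)|\le C(h)\,q^{-\nu\operatorname{Re}s}$, so the added sides contribute nothing in the limit. The residues at the integers produce (8). The integral and the series in (15) converge locally uniformly for $|\arg z|<\pi$, so the identity extends to all $z>0$.

If $\Phi(s)$ is replaced by $-s$, the integral term equals $-z\psi'(z)=f(\psi(z))$. On the line of integration, (3) gives $|\Phi(s)+s|\le Ch^p|s|^{p+1}$ for $|hs|\le c$. On the whole line $|\Phi(s)|\le Ch^{-M-1}$, because $|q^s|=e^{-h/2}$. Hence the integral term is $f(\psi(z))+O(h^p)$.

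On the circle $|s-s_{\zeta,j}|=h/2$ we have $|\Phi|\le Ch^{-2M-1}$ and $|\sin\pi s|\ge ch\,e^{\pi|\operatorname{Im}s|}$. The residue is therefore at most

$$
Ch^{-2M-1}z^{a_\zeta/h}e^{-\pi|\omega_\zeta+2\pi j|/h}.
$$

Summing over $\zeta$ and $j$ gives $|g_h(y)-f(y)|\le Ch^p+Ch^{-2M-1}e^{\Gamma(y)/h}$ for $\frac14\le y\le x$. Since $\Gamma$ is increasing, both upper bounds follow. ∎

## 4 Error analysis

We now show that trained models find these zero-loss fields. The results are stated in Section 4.1, applied to the classical methods in Section 4.2, and proved in Section 4.3.

### 4.1 Main results

The first result says that the ceiling (1) can be improved at most by changing $\gamma_0$.

**Theorem 3.** *In each of the two cases below there are a quadratic field $f$, a domain $\mathcal K$ and radii $r,R$ with the following property. For $N\ge e^{C/h}$ independent uniform samples from $\Omega$, with probability at least $1-Ce^{-c\sqrt N}$, a regularized LMNet $g$ satisfies*

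$$
\int_{\mathcal K}\|g-f\|\,dx\ge e^{c/h}.
$$

*(a) $\sigma$ has a root with $|\zeta|\notin\{0,1\}$. Here $D=1$, $I\ge C/h$, and $h$ is any small nonresonant step.*

*(b) $\sigma$ has a root with $|\zeta|=1$. Here $D=2$, $I\ge1$ is arbitrary, and $h$ runs through a sequence tending to zero.*

In the other cells of the table, the ceiling can be removed.

**Theorem 4.** *Let $f$ be $(Q,r)$-analytic on $\Omega\subset\mathbb R^D$, and let the samples be independent with a common density bounded below on $\Omega$. Suppose that either*

*(a) $\sigma$ is a monomial and $I\ge1$, or*

*(b) $\sigma$ has no root of modulus one and $1\le I\le c/h$.*

*Then, for small $h$ and every $N$, a regularized LMNet satisfies (6) with probability at least $1-Ce^{-c\sqrt N}$.*

The last result concerns implicit regularization. By the *logistic setting* we mean the following choices. The set $\mathcal Z$ is nonempty, $f$ is given by (13), and $h$ is small and nonresonant. We fix $\bar x\in(x_*,1)$ and $0<R<\min\{\frac14,\bar x-x_*\}$, and put

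$$
\Omega=[-\tfrac14,\bar x],\qquad\mathcal K=(-\tfrac14+R,\ \bar x-R),\qquad r=\tfrac12(1-\bar x).
$$

By Theorem 2,

$$
\int_{\mathcal K}|g_h-f|\,dx\ge c\,e^{\gamma/h},\qquad\gamma=\Gamma(\bar x-R)>0. \tag{16}
$$

**Theorem 5.** *In the logistic setting, the following hold.*

*(a) Let $x_1,\dots,x_N\in\Omega$ be distinct. Consider the fields that are real on the real axis, holomorphic in the interior of $\mathcal{CB}(\Omega,r)$, and have zero training loss. If $g$ has the least supremum norm on that interior among them, then*

$$
\|g-g_h\|_{\mathcal K}\le e^{C/h-cN}.
$$

*(b) For $\theta\in L^2([-1,1]^2)$, let $g_\theta(x)=\iint\theta(w,b)\tanh(wx+b)\,dw\,db$. Let $\theta(t)$ solve $\dot\theta=-\nabla_\theta\mathcal L(g_\theta)$ with $\theta(0)=0$. Then*

$$
\|g_{\theta(t)}-g_h\|_{\mathcal K}\le e^{C/h}t^{-c}\qquad(t\ge1).
$$

*In particular, the $L^1(\mathcal K)$ distance from $f$ is at least $ce^{\gamma/h}$ once $N\ge C/h$ in (a), or $t\ge e^{C/h}$ in (b).*

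### 4.2 The classical methods

**Example 1.** Every Adams method with $M\ge2$ steps is irreducible and has $\mathcal Z\ne\emptyset$. To see this, let $b_j=\int_0^1\binom{t+j-1}{j}dt$; see [5, Section III.1].

For Adams–Bashforth, the product of the roots of $\sigma$ has modulus $b_{M-1}/\sum_{j<M}b_j$. For Adams–Moulton, it has modulus $(b_{M-1}-b_M)/b_M$. Both numbers lie in $(0,1)$, the second because $\frac12b_{M-1}<b_M<b_{M-1}$.

For the two-step Adams–Bashforth method, $\sigma(w)=(3w-1)/2$. In the logistic example this gives $\Gamma(x)=\log3\cdot\log\frac x{1-x}$ and $x_*=\frac12$. Thus a method that is stable in the sense of [3, 8] is subject to Theorems 3 and 5.

**Example 2.** The trapezoidal rule has the root $-1$, so Theorem 3(b) applies. The Euler and BDF methods have monomial $\sigma$, so Theorem 4(a) applies.

None of this contradicts Theorem 4 of [13], which assumes bounds on the learned field that are uniform in $h$. Our results show that such bounds do not follow from analyticity of the field together with minimality of the loss. The samples in Theorem 5(a) may come from a single trajectory whose duration is large but independent of $h$.

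### 4.3 Proofs

The proofs rest on four lemmas. The first collects estimates for derivatives. The next two bound the penalty and the population loss of a regularized LMNet. The fourth shows that a smooth field with very small loss is close to $g_h$.

**Lemma 1.** *(i) Let $\Psi$ be holomorphic and bounded on $\mathcal{CB}(X,d)$, and real at real points. Then $|v\circ\Psi|_{n,X}\le C^{n+1}|v|_{n,\Psi(X)}$, where $C$ depends only on $d$, $D$ and the bound.*

*(ii) There is an absolute constant $C_0\ge1$ with the following property. If $T$ is a polynomial of degree at most $n$, and $x$ lies in an interval $X$ of length $d$, then*

$$
|T^{(j)}(x)|/j!\le C_0^{n+1}d^{-j-1/2}\|T\|_{L^2(X)}.
$$

*Proof.* (i) Replace $v$ by its Taylor polynomial of degree $n$ at $\Psi(x)$. This does not change the first $n$ derivatives of the composition at $x$. The new composition is bounded by $C^{n+1}|v|_{n,\Psi(X)}$ on $\mathcal{CB}(x,d)$, and Cauchy's estimate applies.

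(ii) Rescale $X$ to $[-1,1]$ and expand $T$ in orthonormal Legendre polynomials. These are bounded by $C^{n+1}$ on the disc of radius $3$. Now use Cauchy's estimate with radius $2$. ∎

**Lemma 2.** *Let $u$ be a $C^I$ field near $\bigcup_{m=0}^M\phi_{mh}(\Omega)$, with $\ell_u=0$ on $\Omega$. Then a regularized LMNet $g$ satisfies*

$$
\mathcal L_{h,N}(g)+\lambda\mathcal R_I(g)\le\lambda\big(\mathcal R_I(u)+1\big).
$$

*Proof.* Tanh networks with one hidden layer are dense in $C^I$ on compact sets [6]. The same holds with two hidden layers, since $\delta^{-1}\tanh(\delta y)\to y$ locally with all derivatives as $\delta\to0$.

Fix a network whose residual satisfies $\sup_\Omega\|\ell\|_2^2\le\lambda/4$ and whose value of $\mathcal R_I$ is at most $\mathcal R_I(u)+\frac14$. For large $\widehat N$ it belongs to the hypothesis class, after padding with zero weights, and $|\theta|_\infty/A_{\widehat N}\le\frac14$. So the minimum of (5) is at most $\lambda(\mathcal R_I(u)+\frac34)$.

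The weights of all minimizers therefore lie in a compact set that depends neither on $\varepsilon$ nor on the samples. On this set, the sum of mesh maxima in (5) converges uniformly to $\mathcal R_I$ as $\varepsilon\to0$. Choose $\varepsilon$ so that the difference is at most $\frac14$. ∎

**Lemma 3.** *Let the samples be independent with a common density bounded below on $\Omega$. Partition $\mathbb R^D$ into cubes of side $N^{-1/(2D)}$. With probability at least $1-Ce^{-c\sqrt N}$, every union $X\subset\Omega$ of such cubes and every $C^1$ field $g$ satisfy*

$$
\int_X\|\ell_g\|_2^2\,dx\le C\mathcal L_{h,N}(g)+C\|\ell_g'\|_X^2\,N^{-1/D}.
$$

*Proof.* At most $C\sqrt N$ cubes lie in $\Omega$, and each has volume $N^{-1/2}$. By Chernoff's bound, with the stated probability each contains at least $c\sqrt N$ samples. On a cube of $X$, the value $\|\ell_g(x)\|_2^2$ is at most twice its average over the samples in that cube, plus $C\|\ell_g'\|_X^2N^{-1/D}$. Integrate and sum over the cubes. ∎

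**Lemma 4.** *In the logistic setting, fix $\tau\in(0,1)$. There is $C$ such that, for $I\ge C/h$ and $g\in C^I(\Omega)$,*

$$
\|g-g_h\|_{\mathcal K}\le e^{C/h}\,\mathcal L(g)^{(1-\tau)/2}\big(1+\mathcal R_I(g)\big)^\tau .
$$

*Proof.* Choose $C_1$ with $e^{-C_1}\sum|\beta_m|\le|\beta_\nu|/2$, and put $J=\lceil C_1/h\rceil$. We first show that

$$
\|g-g_h\|_{\mathcal K}\le e^{C/h}|\ell_g|_{J,\Omega}. \tag{17}
$$

On $Z=z(\Omega)$, let $u=(g_h-g)\circ\psi$ and $v=\ell_g\circ\psi$. Then $\sum\beta_mu(q^mz)=v(z)$. By Lemma 1(i), $\eta:=|v|_{J,Z}\le e^{C/h}|\ell_g|_{J,\Omega}$.

The Taylor coefficients at $0$ satisfy $\sigma(q^k)u_k=v_k$ for $k<J$. By (4), the Taylor polynomial of $u$ of degree $J-1$ is bounded by $e^{C/h}\eta$ on $Z$. Its remainder $\tilde u$ satisfies

$$
\Big|\sum_m\beta_m\tilde u(q^mz)\Big|\le\eta|z|^J\qquad(z\in Z).
$$

The number $S=\sup\{|\tilde u(z)|/|z|^J:0\ne z\in q^\nu Z\}$ is finite. Isolating the term $m=\nu$ gives

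$$
|\beta_\nu|S\le q^{-\nu J}\eta+q^JS\sum_{m>\nu}|\beta_m|.
$$

Hence $S\le C\eta$. Since $z(\mathcal K)\subset q^\nu Z$ for small $h$, (17) follows.

Next put $n=\lceil(J+1)/\tau\rceil$, and assume $I\ge n$. The interval $\Omega$ is forward invariant. By Lemma 1(i), both $|\ell_g|_{n,\Omega}$ and $\mathcal L(g)^{1/2}$ are therefore at most $B=e^{C/h}(1+\mathcal R_I(g))$. Write $\mathcal L(g)^{1/2}=\delta B$. By (17), we may assume $\delta>0$.

Given $x\in\Omega$, take an interval $X\subset\Omega$ of length $d=\frac12\delta^{1/n}$ that contains $x$. The Taylor polynomial of $\ell_g$ at $x$ of degree $n-1$ has $L^2(X)$ norm at most $\delta B+Bd^n\le2\delta B$. For $j\le J$, Lemma 1(ii) gives

$$
|\ell_g^{(j)}(x)|/j!\le C^nB\,\delta^{1-(j+1/2)/n}\le e^{C/h}B\,\delta^{1-\tau}.
$$

Together with (17), this proves the lemma. ∎

*Proof of Theorem 3.* **(a)** Suppose first that $\mathcal Z\ne\emptyset$, and use the logistic setting. By (2) and (14), $\mathcal R_I(g_h)\le e^{C/h}$ for every $I$. Lemma 2 gives

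$$
\mathcal R_I(g)\le e^{C/h},\qquad\mathcal L_{h,N}(g)\le e^{C/h}\lambda. \tag{18}
$$

Thus $\ell_g$ and $\ell_g'$ are bounded by $e^{C/h}$ on $\Omega$. The cubes of Lemma 3 cover $\Omega$ except for a set of length at most $2N^{-1/2}$. Hence $\mathcal L(g)\le e^{C/h}N^{-1/2}$ with the stated probability. Lemma 4 with $\tau=\frac12$ yields

$$
\|g-g_h\|_{\mathcal K}\le e^{C/h}N^{-1/8}.
$$

This is at most $1$ once $N\ge e^{8C/h}$, and (16) gives the claim.

Now suppose that $\sigma$ has a root with $|\zeta|>1$. The reversed method $\tilde\alpha_m=-\alpha_{M-m}$, $\tilde\beta_m=\beta_{M-m}$ satisfies the assumptions of Section 2.2, has the same nonresonant steps, and has the root $1/\zeta$. Take its logistic setting, with zero-loss field $\tilde g_h$ and residual $\tilde\ell$. For the original method, take the target $f(x)=x(1-x)$. Then

$$
\tilde\ell_{-g}(\phi_{Mh}(x))=-\ell_g(x).
$$

By (9), $\tilde g_h$ has zero residual on a fixed neighborhood of $\Omega$. So $-\tilde g_h$ has zero residual on $\Omega$ for the original problem, and (18) holds again.

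Orbits starting in the interval $\phi_{-Mh}(\Omega)\subset\Omega$ stay in $\Omega$ for $M$ steps. Applying Lemma 3 on this interval as above gives $\int_\Omega|\tilde\ell_{-g}|^2\le e^{C/h}N^{-1/2}$. Lemma 4 and (16), applied to $-g$ and the reversed method, give the claim.

**(b)** Let $\zeta=e^{i\omega}$ with $0<\omega<2\pi$. Identify $\mathbb R^2$ with $\mathbb C$ and take $f(x)=ix(1-x)$. With $\psi$ as in (13), $\phi_t(\psi(z))=\psi(e^{it}z)$. Let $\mathcal K$ be the open $\ell_1$-ball of radius $\frac18$ about $0$, and let $r=R=\frac18$.

For a large integer $k$, put $\delta=e^{-4k}$. Choose $h$ with $\omega+\delta\le kh\le\omega+2\delta$ and

$$
|e^{ijh}-\zeta'|\ge\delta^2j^{-2}\quad\text{for all }j\ge1\text{ and all roots }\zeta'\text{ of }\sigma.
$$

This is possible because the second condition excludes a subset of $[0,2\pi]$ of measure at most $C\delta^2<\delta/k$.

The series

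$$
u(\psi(z))=\sum_{j\ge1}(-1)^{j-1}\frac{\rho(e^{ijh})}{h\,\sigma(e^{ijh})}\,z^j
$$

converges for $|z|<1$ and defines a field with zero residual. It is bounded by $e^{C/h}$ for $|z|\le\frac35$, and hence for $|x|\le\frac38$. Cauchy's estimate gives $\mathcal R_I(u)\le e^{C/h}$ for every $I$. By Lemma 2, (18) holds. Lemma 3, applied to the cubes that meet $\mathcal K$, then gives $\int_{\mathcal K}|\ell_g|^2\le e^{C/h}N^{-1/2}$.

For $\frac1{20}\le b\le\frac1{15}$, the circle $\psi(\{|z|=b\})$ lies in $\mathcal K$. Put $\hat v(b)=\frac1{2\pi}\int_0^{2\pi}v(\psi(be^{it}))e^{-ikt}dt$. Then

$$
\widehat{\ell_g}(b)=(-1)^{k-1}h^{-1}\rho(e^{ikh})\,b^k-\sigma(e^{ikh})\,\hat g(b).
$$

Here $|\rho(e^{ikh})|\ge c$ and $|\sigma(e^{ikh})|\le C\delta$. Integrating in $b$, we obtain

$$
c\,20^{-k}\le C\delta\int_{\mathcal K}|g|\,dx+e^{C/h}N^{-1/4}.
$$

Since $k$ is comparable to $1/h$, the last term is at most half the left side when $N\ge e^{C'/h}$ with $C'$ large. As $20<e^3$, it follows that $\int_{\mathcal K}|g|\ge ce^k$. The field $f$ is bounded on $\mathcal K$, so the claim follows. ∎

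*Proof of Theorem 4.* In both cases $1/\sigma(w)=\sum_{n\in\mathbb Z}c_nw^n$ on $|w|=1$, with real $c_n=O(e^{-c|n|})$. Put

$$
t_0=\frac{\min\{r,R\}}{8Q},\qquad P(w)=\sum_{|n|\le t_0/h}c_nw^n,\qquad E=1-\sigma P .
$$

The absolute values of the coefficients of $E$ sum to at most $Ce^{-c/h}$. The operators $P(U)$ and $E(U)$ involve only flow maps that move points by at most $\min\{r,R\}/4$.

*Step 1: there is $u$ with $\ell_u=0$ on $\Omega$ and $\mathcal R_I(u)\le C$.* Since $\rho(1)=0$, the field $F_h$ is bounded by $C$ on $\mathcal{CB}(\Omega,7r/8)$. In case (a), take $u=F_h\circ\phi_{-\nu h}$ and use (2).

In case (b), apply the Schwarz lemma to $t\mapsto v(\phi_t(x))-v(x)$ in complex time. For holomorphic $v$, $r'+d\le7r/8$ and $d\ge QMh$, it gives

$$
\|(1-\sigma(U))v\|_{\mathcal{CB}(\Omega,r')}\le\frac{Ch}d\,\|v\|_{\mathcal{CB}(\Omega,r'+d)} .
$$

Let $d$ be a multiple of $h$ for which the factor is at most $\frac12$. Put $J=\lfloor r/(8d)\rfloor$ and

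$$
u_0=\sum_{j<J}(1-\sigma(U))^jF_h,\qquad v_0=(1-\sigma(U))^JF_h .
$$

On $\mathcal{CB}(\Omega,3r/4)$ we have $\|u_0\|\le C$ and $\|v_0\|\le Ce^{-c/h}$. On $\Omega$ we have $\ell_{u_0}=v_0$.

It remains to remove $v_0$. By [14, Theorem 1.4.2], there is a smooth $\chi$, equal to $1$ on $\Omega$ and supported in $\mathcal B(\Omega,r/4)$, with $|\partial^\mu\chi|\le(CI)^{|\mu|}$ for $|\mu|\le I$. Thus $|\chi|_{I,\mathbb R^D}\le e^{CI}$.

By Leibniz's rule and Lemma 1(i), the operator $v\mapsto\chi E(U)v$ has norm at most $C^Ie^{-c/h}$ with respect to $|\cdot|_{I,\mathbb R^D}$. This is at most $\frac12$ when $Ih$ is small enough. A Neumann series then solves

$$
v=\chi\,\big(v_0+E(U)v\big),\qquad|v|_{I,\mathbb R^D}\le C^Ie^{-c/h}.
$$

Put $u=u_0+P(U)v$. On $\Omega$ we have $\sigma(U)P(U)v=v-E(U)v=v_0$, so $\ell_u=0$. By (2) and Lemma 1(i), $\mathcal R_I(u)\le C+C^Ie^{-c/h}$. This is bounded when $Ih$ is small enough.

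*Step 2: the error estimate.* Lemma 2 now gives $\mathcal R_I(g)\le C$ and $\mathcal L_{h,N}(g)\le C\lambda$. In particular, $\|\ell_g'\|\le C$ on $\mathcal B(\mathcal K,3R/4)$. We may assume that $N$ is large, since otherwise the probability bound is vacuous for a suitable $C$. Lemma 3 then yields

$$
\int_{\mathcal B(\mathcal K,R/2)}\|\ell_g\|_2^2\,dx\le CN^{-1/D}.
$$

On $\mathcal K$ we have the identity

$$
g-f=P(U)(\ell_f-\ell_g)+E(U)(g-f).
$$

The local truncation error satisfies $\|\ell_f\|_\Omega\le Ch^p$. Moreover $\sum|c_n|\le C$, $\|g-f\|_\Omega\le C$, and the Jacobians of the flow maps involved are bounded above and below. Integrating over $\mathcal K$ gives

$$
\int_{\mathcal K}\|g-f\|\,dx\le C\big(h^p+N^{-1/(2D)}+e^{-c/h}\big),
$$

which implies (6). ∎

*Proof of Theorem 5.* **(a)** The field $g_h$ is admissible. So a minimizer exists by Montel's theorem, and it is bounded by $e^{C/h}$ by (14). Its residual is holomorphic and bounded by $e^{C/h}$ in the interior of $\mathcal{CB}(\Omega,r/2)$, and has $N$ zeros in $\Omega$.

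Map that interior conformally onto the unit disc and divide by the Blaschke product of these zeros. Each Blaschke factor is at most $e^{-c}$ on the image of $\Omega$. Thus $\|\ell_g\|_\Omega\le e^{C/h-cN}$. Now apply (2) and Lemma 4.

**(b)** We first show that for each $n\ge0$ there is $\theta_n$ with

$$
\|g_{\theta_n}-g_h\|_\Omega\le e^{C/h-cn},\qquad\|\theta_n\|_{L^2}\le e^{C/h+Cn}. \tag{19}
$$

Apply (14) on the disc of radius $\bar x+r$. The Taylor polynomial of $g_h$ at $0$ of degree $n$ has error at most $e^{C/h-cn}$ on $\Omega$, and its $j$th coefficient is at most $2^je^{C/h}$. So it suffices to approximate each $x^j$, $j\le n$, within $C4^{-n}$ on $[-1,1]$, using weights of norm at most $C^{n+1}$.

Let $\eta_j(b)=\tanh^{(j)}(b)/j!$. Since $|\tanh|\le2$ on the strip $|\operatorname{Im}b|\le1$, we have $|\eta_j|\le2$ and $|\eta_j''|\le2(j+2)^2$ on $\mathbb R$. The partial fraction expansion of $\tanh$ gives $|\eta_j(0)|\ge(2/\pi)^{j+1}$ for odd $j$. As $\eta_j'=(j+1)\eta_{j+1}$, it follows that

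$$
\max\{|\eta_j(0)|,|\eta_j'(0)|\}\ge(2/\pi)^{j+2}\quad\text{for every }j.
$$

Taylor's formula on an interval of length $c(2/\pi)^j(j+2)^{-2}$ now gives $\|\eta_j\|_{L^2(-1,1)}\ge c^{j+1}$.

For an integer $L\ge n$, let $p_j$ be the polynomial of degree at most $L$ with $\int_{-1}^1p_j(y)y^i\,dy=\delta_{ij}$ for $i\le L$. It represents the $j$th coefficient functional, so $\|p_j\|_{L^2}\le C_0^{L+1}$ by Lemma 1(ii). Put $d=1/(2C_0)$ and

$$
\theta(w,b)=d^{-j-1}p_j(w/d)\,\mathbf 1_{\{|w|\le d\}}\,\frac{\eta_j(b)}{\|\eta_j\|_{L^2}^2}.
$$

Expanding $\tanh(wx+b)=\sum_i\eta_i(b)(wx)^i$, we find for $|x|\le1$ that

$$
|g_\theta(x)-x^j|\le C^{n+1}(C_0d)^{L+1}=C^{n+1}2^{-L-1}.
$$

Taking $L$ to be a large fixed multiple of $n+1$ gives the required accuracy, with $\|\theta\|_{L^2}\le C^{n+1}$. This proves (19).

The loss is convex in $\theta$, so

$$
\frac d{dt}\tfrac12\|\theta(t)-\theta_n\|_{L^2}^2\le\mathcal L(g_{\theta_n})-\mathcal L(g_{\theta(t)}).
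$$

The loss also decreases along the flow, and $\mathcal L(g_{\theta_n})\le C\|g_{\theta_n}-g_h\|_\Omega^2$. Integration and (19) give

$$
\tfrac12\|\theta(t)-\theta_n\|_{L^2}^2+t\,\mathcal L(g_{\theta(t)})\le e^{C/h}\big(e^{Cn}+te^{-cn}\big).
$$

Choose $n=\lfloor c'\log t\rfloor$ with $c'$ small. For some fixed $\kappa>0$ we obtain

$$
\mathcal L(g_{\theta(t)})\le e^{C/h}t^{-\kappa},\qquad\|\theta(t)\|_{L^2}\le e^{C/h}t^{1/2}.
$$

The features are uniformly bounded on $\mathcal{CB}(\Omega,r)$, so (2) gives $\mathcal R_I(g_\theta)\le C\|\theta\|_{L^2}$ for every $I$. Lemma 4, with $\tau$ so small that $\tau<\kappa(1-\tau)$, proves (b).

The final assertion of the theorem follows from (16). ∎

## 5 Summary

We have determined how far the a priori estimate of [13] extends in the number of samples. For irreducible methods, it extends to all $N$ and all penalty orders $I$ exactly when $\sigma$ is a monomial. Otherwise the exponential ceiling is optimal up to the constant in the exponent. If $\sigma$ has no root of modulus one, the ceiling can still be removed by penalizing at most $c/h$ derivatives. For such methods, asking for more smoothness is what causes the failure, since it can force the model toward an analytic zero-loss field that is exponentially far from the target.

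The results have several limits. They do not identify the best constant in the ceiling, or cover the range $c/h<I<C/h$ for the middle row of the table. For roots of modulus one, failure is proved along a sequence of steps. All the failures occur at exponentially small loss, so they are consistent with the good performance observed in [3, 13] at moderate loss. Finally, Theorem 5(b) concerns the population loss, infinite width and a frozen inner layer. Whether training all layers of a finite network also selects $g_h$ remains open.

## References

[1] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[2] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[3] Q. Du, Y. Gu, H. Yang and C. Zhou, The discovery of dynamics via linear multistep methods and deep learning: error estimation, *SIAM J. Numer. Anal.* 60 (2022); arXiv:2103.11488.

[4] W. Gautschi, Computational aspects of three-term recurrence relations, *SIAM Rev.* 9 (1967).

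[5] E. Hairer, S. P. Nørsett and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed., Springer, 1993.

[6] K. Hornik, M. Stinchcombe and H. White, Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks, *Neural Networks* 3 (1990).

[7] M. Kuczma, B. Choczewski and R. Ger, *Iterative Functional Equations*, Cambridge University Press, 1990.

[8] R. Keller and Q. Du, Discovery of dynamics using linear multistep methods, *SIAM J. Numer. Anal.* 59 (2021); arXiv:1912.12728.

[9] E. Lindelöf, *Le calcul des résidus et ses applications à la théorie des fonctions*, Gauthier-Villars, 1905.

[10] Y. Liu and Y. Gu, Kernel localization and whole-trajectory generalization for linear multistep methods in deep learning-based discovery of dynamical systems, arXiv:2608.08435.

[11] B.-Z. Lu and R. Tsai, Artifacts of numerical integration in learning dynamical systems, arXiv:2507.14491.

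[12] M. Raissi, P. Perdikaris and G. E. Karniadakis, Multistep neural networks for data-driven discovery of nonlinear dynamical systems, arXiv:1801.01236.

[13] A. Zhu, S. Wu and Y. Tang, Error analysis based on inverse modified differential equations for discovery of dynamics using linear multistep methods and deep learning, arXiv:2209.12123.

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
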